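# Output Codes, Random Assignments, and Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In the error-correcting code (ECC) approach to multiclass learning, the errors that a code must correct are made by a learner trained on the columns of that same code. We ask whether codes with the same distances must perform alike, when codewords are assigned to classes at random and nothing is assumed about the learner. We prove that they do, for codes of good distance, provided most codewords are left unused. Suppose the code has $K$ codewords, with pairwise correlations at most $\delta$ in absolute value. Then the scores of all $k$ classes are close to those given by the exponentially long exhaustive code: the largest difference has mean square $O(\delta+k/K)$. The constant is absolute and both terms are necessary.

When a constant fraction of the codewords is used, distances no longer determine performance. We give a learner for which the exhaustive code never errs, while every linear code of good distance has error at least about $k/2K$ under every assignment. For Hadamard matrices we identify one invariant that decides whether such a failure is possible. It is possible for the standard recursive matrices and impossible for Paley's, although matrices of the same order have the same row distances, column distances and expected error correlations.

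## 1 Introduction

A standard way to learn a concept with $k$ classes is to give each class a binary codeword, train one binary hypothesis for each bit position, and classify an instance by the codeword nearest to the predicted bits. This is the ECC approach of Dietterich and Bakiri [5]. For small $k$ they recommend the *exhaustive code*, which has a column for every partition of the classes into two groups. For larger $k$ a shorter code is needed. They ask that its rows be far apart, so that errors can be corrected, and that its columns be far apart, in the hope that the errors will be uncorrelated.

Guruswami and Sahai [10] proved that a code of relative distance $1/2$ has error at most four times the average binary error, and at most about sixteen times the largest probability that two hypotheses err together. They also stressed a feature that separates learning from communication: the errors depend on the code. By constructing a bad pattern of errors for the recursively defined Hadamard matrix, they showed that even ideal row and column distances guarantee little more in the worst case.

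That construction chooses the errors with the whole matrix in view. A learner sees one column at a time, and the assignment of codewords to classes is commonly arbitrary or random [5, 8]. This suggests a question. *If the assignment is random and the learner is arbitrary, do the distances of a code determine how well it classifies? In particular, does it matter which Hadamard matrix is used?*

Earlier analyses do not settle this. Bounds in terms of average binary error [10, 1] apply to every code, but for Hamming decoding with many classes they become vacuous when that error reaches about $1/4$. Stronger bounds for fixed codes assume a model of the errors, such as independent bit errors [15] or Gaussian noise [12]. For arbitrary learners, the closest result concerns codes whose columns are drawn independently at random. As James and Hastie [11] observed, such a code approximates the average over all partitions, and Hoeffding's inequality gives the rate. This argument needs independent columns, which a fixed code does not supply. Daniely, Sabato and Shalev-Shwartz [4] studied fixed codes under random assignment, in order to prove lower bounds for hypothesis classes of small dimension.

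Our main result is that row distance is enough, as long as the code has many more codewords than there are classes. Every code whose relative distances are all close to $1/2$ then behaves like the exhaustive code, for every learner. No condition is placed on the columns, and the binary hypotheses may have error close to $1/2$. The required closeness of the distances to $1/2$ does not depend on $k$, so the result covers codes of length $O(\log k)$.

The spare codewords are necessary. In a linear code the product of three codewords is a fourth, and a learner can thereby vote for a class that it ignores entirely. Hadamard codes are usually used with few spare codewords, and we determine exactly which families of them are safe. Along the way we prove a version of the column-distance conjecture of Dietterich and Bakiri.

Several of our ingredients have precedents. Thinning a list-decodable code to isolate one candidate is familiar from private codes [13], although here the learner sees every retained codeword, one coordinate at a time. Guruswami and Mosheiff [9] showed that a low-bias code resembles a random linear code after its *columns* are sampled, whereas we sample only rows. Our main lemma splits a code into well-concentrated pieces, in the spirit of the decompositions of Austin [2] and Eldan [7].

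ORGANIZATION. Section 2 describes the model. Section 3 proves the main theorem and shows that linear codes need spare codewords. Section 4 treats error correlation and Hadamard matrices. An estimate for sampling without replacement is proved in Appendix A.

## 2 Basics of Output Codes

For $u,v\in\mathbb R^n$ we write $\langle u,v\rangle=\frac1n\sum_j u(j)v(j)$ and $\|u\|^2=\langle u,u\rangle$, so that $\pm1$ vectors have norm 1. The coordinatewise product is $u\circ v$ and the all-ones vector is $\mathbf 1$. The letter $C$ denotes an absolute constant whose value may change. Throughout, $2\le k\le K$.

**Definition 1** *A code $z_1,\dots,z_K\in\{\pm1\}^n$ is* $\delta$-orthogonal *if $|\langle z_a,z_b\rangle|\le\delta$ for all $a\ne b$. It is* linear *if it is closed under $\circ$.*

The first condition says that the codewords, together with their negations, have minimum distance at least $(1-\delta)n/2$.

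**Definition 2** *An* assignment *is an injection $\pi:[k]\to[K]$ together with signs $\sigma\in\{\pm1\}^k$. Class $l$ receives the word $X_l=\sigma_l z_{\pi(l)}$, and column $j$ defines the coloring $\mu_j\in\{\pm1\}^k$ given by $\mu_j(l)=X_l(j)$. In a* random assignment*, $\pi$ and $\sigma$ are uniform and independent.*

Under a random assignment each $\mu_j$ is uniformly distributed, but different columns may be strongly dependent.

**Definition 3** *A* learner *is any map that takes a coloring $\mu\in\{\pm1\}^k$ to a $\pm1$-valued hypothesis $h_\mu$. It is* symmetric *if $h_{-\mu}=-h_\mu$.*

Any learning algorithm defines such a map once its training set is fixed. If it is randomized, we also fix its coins for each coloring. The learner may depend on the code, but it learns about the assignment only through the coloring it is given.

The ECC approach classifies $x$ by the largest of the scores $\hat s_l(x)$ below. The exhaustive code, whose columns we take to be all $2^k$ colorings, uses $s_l(x)$:

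$$\hat s_l(x)=\frac1n\sum_{j=1}^n h_{\mu_j}(x)\mu_j(l),\qquad s_l(x)=2^{-k}\sum_\mu h_\mu(x)\mu(l).$$

The *exhaustive margin* of an example is $\gamma(x,y)=s_y(x)-\max_{l\ne y}s_l(x)$. We write $\mathrm{err}$ for the error of the ECC hypothesis under a distribution $P$ on examples. This may be the training or the test distribution, and ties may be broken arbitrarily. Unmarked expectations are over the random assignment.

When $x$ is fixed we write $f(\mu)=h_\mu(x)$. We use the Fourier expansion $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(\mu)=\prod_{l\in S}\mu(l)$; see [16]. Thus $s_l=\hat f(\{l\})$ and $\sum_S\hat f(S)^2=1$. We also need a standard form of the Johnson bound.

**Lemma 1** *Let the code be $\delta$-orthogonal, let $\varepsilon\ge\delta$ be positive, and let $\|u\|\le1$. Put $c_a=\langle z_a,u\rangle$. Then*

$$\sum_a c_a^2\le1+\delta K\qquad\text{and}\qquad\sum_{a:\,|c_a|>2\sqrt\varepsilon}c_a^2\le\frac43 .$$

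**Proof:** Let $Q$ be either sum. Summing over the same indices,

$$Q^2=\Big\langle\sum c_az_a,u\Big\rangle^2\le\Big\|\sum c_az_a\Big\|^2\le Q+\delta\Big(\sum|c_a|\Big)^2 .$$

Now $(\sum|c_a|)^2$ is at most $KQ$ in the first case, and at most $Q^2/4\varepsilon$ in the second. □

**Hadamard-matrix codes:** A Hadamard matrix is a $0$-orthogonal code with $n=K$. Its columns are orthogonal as well. The recursive matrices used in [10] are due to Sylvester and are linear. Paley's matrices [17] have order $q+1$, for a prime $q\equiv3\pmod 4$. They consist of a border of ones and a $q\times q$ block, whose $(a,j)$ entry is the Legendre symbol of $a-j$ when $a\ne j$ and is $-1$ when $a=j$.

## 3 Using Codes with Spare Codewords

### 3.1 Comparing a code with the exhaustive code

**Theorem 1** *For every $\delta$-orthogonal code with $K$ codewords, every learner and every instance $x$,*

$$\mathbb E\max_{l\in[k]}\big(\hat s_l(x)-s_l(x)\big)^2\le C\Big(\delta+\frac kK\Big).$$

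**Corollary 1** *For every distribution $P$ and every $\theta>0$,*

$$P[\gamma\le-\theta]-\frac{C(\delta+k/K)}{\theta^2}\ \le\ \mathbb E\,\mathrm{err}\ \le\ P[\gamma<\theta]+\frac{C(\delta+k/K)}{\theta^2}.$$

**Proof:** If every score moves by less than $\theta/2$, a margin of absolute value at least $\theta$ keeps its sign. Apply Markov's inequality to each example. □

For fixed $\theta$ and a fixed excess error, it suffices to take $\delta$ a small constant and $K\approx k/\delta$. Explicit linear $\delta$-orthogonal codes of length $(\log K)/\delta^{2+o(1)}$ are known [18], so $O(\log k)$ hypotheses suffice. Independent random columns give a better dependence on $\theta$ and on the excess error. The content of the theorem is that *every* code with these distances works.

Neither term in Theorem 1 can be improved. For the first, let $\delta=1/r^2$ with $r$ an integer. Take as columns all $K$-tuples from a multiset of signs with mean $1/r$. Then $\langle z_a,z_b\rangle=\delta$ for $a\ne b$, and the learner $f\equiv1$ has $(\hat s_l-s_l)^2=\delta$.

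For the second, take a Sylvester matrix, $k\ge4$, and $f(\mu)=\mu(1)\mu(2)\mu(3)$. Every $s_l$ is zero, but the predictions equal a fourth row up to sign. That row is in use with probability $(k-3)/(K-3)$.

### 3.2 Splitting the codewords

The difficulty in Theorem 1 is to control $k$ scores without losing a factor of $\log k$. A union bound would require the projection of a random codeword onto a unit vector to have Gaussian tails, with variance about $(\delta+k/K)/\log k$. The first example above shows that this can be false. It becomes true after we subtract a short vector from each codeword and set aside a few large projections.

**Lemma 2** *Let the code be $\delta$-orthogonal, and put $\varepsilon=\delta+k/K$ and $\lambda=2\varepsilon/\ln k$. We can write $z_a=m_a+v_a$, with $\|m_a\|^2\le\varepsilon$, so that the following holds. For every $u\in\mathbb R^n$ there is a splitting $\langle v_a,u\rangle=\xi_a+\zeta_a$ such that*

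$$\sum_a\zeta_a^2\le3\|u\|^2,\qquad \#\{a:|\xi_a|>t\|u\|\}\le CKe^{-t^2/14\lambda}\quad\text{for all }t>0.$$

**Proof:** Let $q=\lceil K/k\rceil$. For $T\subseteq[K]$, let $m_T$ be the average of the codewords indexed by $T$, and put

$$\Phi(T)=\|m_T\|^2+\lambda\ln|T|.$$

If $|T|\ge q$, then $\|m_T\|^2\le\delta+1/|T|\le\varepsilon$.

Start with $R=[K]$. While $|R|\ge q$, choose $T\subseteq R$ of size at least $q$ to maximize $\Phi$, call it a *cell*, and remove it from $R$. Set $m_a=m_T$ for $a\in T$. Set $m_a=0$ for the fewer than $q$ indices left at the end.

Since $R$ is itself a candidate, $\lambda\ln|R|\le\Phi(T)\le\varepsilon+\lambda\ln|T|$. This gives $|T|\ge|R|/\sqrt k$, so the number of cells is $N\le1+\sqrt k\ln k$.

**Claim 1** *Let $T$ be a cell, and let $A\subseteq T$ satisfy $q\le|A|\le|T|/2$. With $p=|A|/|T|$, we have $\|m_A-m_T\|^2\le\lambda\ln(e/p)$.*

**Proof:** Both $A$ and $A'=T\setminus A$ were candidates when $T$ was chosen. Since $m_T=pm_A+(1-p)m_{A'}$,

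$$\begin{aligned}
p\|m_A-m_T\|^2&\le p\|m_A\|^2+(1-p)\|m_{A'}\|^2-\|m_T\|^2\\
&\le\lambda\Big(p\ln\frac1p+(1-p)\ln\frac1{1-p}\Big)\le\lambda p\ln\frac ep .
\end{aligned}$$

□ (*Claim 1*)

By scaling, assume $\|u\|=1$. Suppose that $\nu$ indices in a cell $T$ satisfy $\langle v_a,u\rangle>t$. If $\nu\ge2q$, let $A$ consist of $\lfloor\nu/2\rfloor\ge\nu/3$ of them. Then $\|m_A-m_T\|>t$, and Claim 1 gives $\nu\le3e|T|e^{-t^2/\lambda}$. Summing over the cells and over $\pm u$, and including the leftover indices, we get

$$\#\{a:|\langle v_a,u\rangle|>t\}\le(4N+1)q+6eKe^{-t^2/\lambda}\le CK\big(k^{-1/3}+e^{-t^2/\lambda}\big).\tag{1}$$

Let $\xi_a=\langle v_a,u\rangle$ when this has absolute value at most $3\sqrt\varepsilon$, and let $\xi_a=0$ otherwise. The tail bound is trivial for $t\ge3\sqrt\varepsilon$. For smaller $t$ it follows from (1), because then $k^{-1/3}\le e^{-t^2/14\lambda}$.

Finally, if $\zeta_a\ne0$, then $|\langle z_a,u\rangle|\ge\frac23|\zeta_a|>2\sqrt\varepsilon$. Lemma 1 gives $\sum_a\zeta_a^2\le\frac94\cdot\frac43=3$. □ (*Lemma 2*)

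### 3.3 Proof of Theorem 1

All scores lie in $[-1,1]$, so we may assume $k\le K/2$. We keep the notation of Lemma 2 and reveal the assignment one class at a time. Given the first $r-1$ classes, $\pi(r)$ takes each value with probability at most $2/K$, and $\sigma_r$ is an independent fair sign.

Grouping Fourier terms by their largest index, write

$$f(\mu)=\hat f(\emptyset)+\sum_{r=1}^k\mu(r)f_r(\mu),$$

where $f_r$ depends only on $\mu(1),\dots,\mu(r-1)$. Define vectors $D_r$ and $w_l$ by

$$D_r(j)=f_r(\mu_j),\qquad w_l=\hat f(\emptyset)\mathbf 1+\sum_{r\le l}X_r\circ D_r .$$

The vector $D_r$ is known before class $r$ is revealed. Each entry of $w_l$ is an average of values of $f$, so $\|w_l\|\le1$. Since $w_k$ is the vector of predictions,

$$\hat s_l-s_l=\langle w_{l-1},X_l\rangle+\big(\langle D_l,\mathbf 1\rangle-s_l\big)+\sum_{r>l}\langle X_r,D_r\circ X_l\rangle.\tag{2}$$

We show that for each of these three terms, the maximum over $l$ of its square has expectation $O(\varepsilon)$.

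**Claim 2** *For each $j$ we have $\sum_r\mathbb E D_r(j)^2\le1$. Moreover, $Q=\sum_r\|D_r\|^2$ satisfies $\mathbb EQ^2\le2$.*

**Proof:** Let $\mu$ be uniform. Given $\mu(1),\dots,\mu(r-1)$, the expectation of $\sum_{i\ge r}f_i^2$ is the conditional variance of $f$, which is at most 1. Taking $r=1$ proves the first assertion, since each $\mu_j$ is uniform. It also follows that

$$\mathbb E_\mu\Big(\sum_rf_r^2\Big)^2\le2\sum_r\mathbb E_\mu\Big[f_r^2\sum_{i\ge r}f_i^2\Big]\le2\sum_r\mathbb E_\mu f_r^2\le2 .$$

The second assertion follows by applying Jensen's inequality to the average over columns. □ (*Claim 2*)

**The first term.** The vector $w_{l-1}$ is fixed before $X_l$ is drawn. We bound the squares that are at most $4\varepsilon$ by $4\varepsilon$, and sum the others using Lemma 1:

$$\mathbb E\max_l\langle w_{l-1},X_l\rangle^2\le4\varepsilon+k\cdot\frac2K\cdot\frac43\le7\varepsilon .$$

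**The second term.** Let $X_S$ be the coordinatewise product of the $X_r$ with $r\in S$. Then

$$\langle D_l,\mathbf 1\rangle-s_l=\sum_{\emptyset\ne S\subseteq[l-1]}\hat f(S\cup\{l\})\,\langle X_S,\mathbf 1\rangle .$$

The summands are orthogonal, because $\langle X_S,\mathbf 1\rangle$ equals $\chi_S(\sigma)$ times a function of $\pi$. With $r=\max S$ we have $\langle X_S,\mathbf 1\rangle=\langle X_r,X_{S\setminus\{r\}}\rangle$. By Lemma 1 its mean square is at most $\frac2K(1+\delta K)\le2\varepsilon$. Each Fourier coefficient occurs for at most one $l$, so

$$\sum_l\mathbb E\big(\langle D_l,\mathbf 1\rangle-s_l\big)^2\le2\varepsilon.$$

**The third term.** For $l<r$, apply Lemma 2 to $u=D_r\circ X_l$. This vector is known before step $r$ and has norm $\|D_r\|$. Let $\xi_{r,l}$ and $\zeta_{r,l}$ be the two parts of $\langle v_{\pi(r)},u\rangle$. The third term of (2) equals $\langle V_k-V_l,X_l\rangle+Z_l+G_l$, where

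$$V_l=\sum_{r\le l}\sigma_r\,m_{\pi(r)}\circ D_r,\qquad Z_l=\sum_{r>l}\sigma_r\zeta_{r,l},\qquad G_l=\sum_{r>l}\sigma_r\xi_{r,l}.$$

The signs $\sigma_r$ make each of these a sum of martingale differences.

The short parts $m_a$ enter through one vector-valued martingale, shared by all the classes, so they need no union bound. By Claim 2,

$$\mathbb E\|V_k\|^2\le\frac2K\sum_a\frac1n\sum_jm_a(j)^2\sum_r\mathbb ED_r(j)^2\le2\varepsilon .$$

Cauchy–Schwarz and Doob's $L^2$ maximal inequality now give

$$\mathbb E\max_l\langle V_k-V_l,X_l\rangle^2\le4\,\mathbb E\max_l\|V_l\|^2\le32\varepsilon.$$

For the large projections, Lemma 2 gives $\mathbb EZ_l^2\le\frac2K\cdot3\,\mathbb EQ\le6/K$. Hence $\mathbb E\max_lZ_l^2\le6k/K\le6\varepsilon$.

It remains to bound $G_l$. Given the first $r-1$ classes, $\sigma_r\xi_{r,l}$ is symmetric. Its absolute value exceeds $t\|D_r\|$ with probability at most $Ce^{-t^2/14\lambda}$. Its conditional moment generating function at $\tau$ is therefore at most $\exp(\tau^2A\lambda\|D_r\|^2/2)$, for an absolute constant $A$. Iterating over $r$ gives

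$$\mathbb E\exp\big(\tau G_l-\tau^2A\lambda Q/2\big)\le1\qquad\text{for all real }\tau.$$

Optimizing over $\tau$, we obtain $\Pr[|G_l|>t,\ Q\le b]\le2e^{-t^2/2A\lambda b}$. A union bound and Claim 2 show that, for every $b\ge1$,

$$\Pr\Big[\max_lG_l^2>2A\lambda b\ln(2kb^2)\Big]\le b^{-2}+\Pr[Q>b]\le3b^{-2}.$$

We have $\ln(2kb^2)\le3\sqrt b\,\ln(2k)$ and $\lambda\ln(2k)\le4\varepsilon$. Thus $\max_lG_l^2$ exceeds $24A\varepsilon b^{3/2}$ with probability at most $3b^{-2}$. Integrating this tail gives $\mathbb E\max_lG_l^2\le C\varepsilon$. □ (*Theorem 1*)

### 3.4 Linear codes need spare codewords

We have seen that the term $k/K$ affects the scores. Can it also spoil a classification that the exhaustive code makes with a large margin? For linear codes it can, however carefully the assignment is chosen.

Fix $t\ge2$ and $k\ge t+4$. An instance is a uniformly random tuple $x=(y,b_1,b_2,b_3,c_1,\dots,c_t)$ of distinct classes, and its label is $y$. Define

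$$h_\mu(x)=\begin{cases}\mu(y)&\text{if }\mu(c_1)=\dots=\mu(c_t),\\ \mu(b_1)\mu(b_2)\mu(b_3)&\text{otherwise.}\end{cases}\tag{3}$$

This learner is symmetric. It has $s_y=2^{1-t}$ and $s_l=0$ for $l\ne y$, so every example has exhaustive margin $2^{1-t}$. Below we write $B=X_{b_1}\circ X_{b_2}\circ X_{b_3}$.

**Theorem 2** *Take the learner (3) with $t=3$, so that every example has exhaustive margin $1/4$. For every linear $\delta$-orthogonal code with $\delta<1/7$, and for every assignment,*

$$\mathrm{err}\ge\frac k{2K}-\frac7{k-6}.$$

**Proof:** The code is a group of order $K$, whose characters $\omega$ take values $\pm1$. Every real function $\psi$ on it satisfies

$$\sum_{z\circ z'\circ z''=z'''}\psi(z)\psi(z')\psi(z'')\psi(z''')=\frac1K\sum_\omega\Big(\sum_z\psi(z)\omega(z)\Big)^4\ge\frac1K\Big(\sum_z\psi(z)\Big)^4 .$$

Let $\psi(z_{\pi(l)})=\sigma_l$, with $\psi=0$ on unused codewords. Averaging the inequalities for $\psi$ and $|\psi|$ shows that at least $k^4/2K$ quadruples $(b_1,b_2,b_3,l)$ satisfy $B=X_l$. Each triple determines at most one $l$, and at most $3k^2$ triples contain a repetition. So with probability at least $k/2K-3/k$ over $x$, the word $B$ belongs to some class $l$. In that case, separating the two cases of (3) gives

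$$\hat s_l-\hat s_y=\tfrac12\big\langle\mathbf 1-B\circ X_y,\ \mathbf 1-X_{c_1}\circ X_{c_2}-X_{c_1}\circ X_{c_3}-X_{c_2}\circ X_{c_3}\big\rangle .$$

Expanding yields $1/2$ and seven terms of the form $\pm\frac12\langle z,\mathbf 1\rangle$, with $z$ a codeword. Given the other six entries of $x$, at most four of the $k-6$ choices of $y$ make one of these codewords equal to $\mathbf 1$. Since $\mathbf 1$ is itself a codeword, all other choices give $\hat s_l-\hat s_y\ge(1-7\delta)/2>0$. □

For this learner the binary error averages $3/8$ over the colorings, which is beyond the reach of the bounds in [10]. With a randomly assigned Sylvester matrix, Corollary 1 and Theorem 2 show that its expected error is $\Theta(k/K)$ whenever $K=o(k^2)$.

## 4 Hadamard-Matrix Codes

A Hadamard code has as many columns as codewords, so spare codewords are expensive. We now ask what happens when $k$ is comparable to $K$. In this section learners are symmetric, which can always be arranged by training on only one coloring from each pair $\pm\mu$.

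Let $\Lambda_d(\rho,m)$ be the expected product of $d$ entries sampled without replacement from a $\pm1$ vector of length $m$ and mean $\rho$. This is a normalized Krawtchouk polynomial. The following elementary estimate is proved in Appendix A.

**Lemma 3** *If $t\in\{0,1,2,3\}$ and $t\le d\le m-t$, then $|\Lambda_d(\rho,m)|\le C(|\rho|+m^{-1/2})^t$.*

### 4.1 Error correlation

Following [10], let $\Delta_{ij}$ be the probability under $P$ that hypotheses $i$ and $j$ are both wrong. Let $p(x,y)$ be the fraction of colorings with $h_\mu(x)\ne\mu(y)$. Two independent random colorings have expected joint error $\mathbb E_P\,p^2$. This is the correlation caused by some examples being harder than others, as in the model of Eckhardt and Lee [6]. The next lemma shows that column distance controls the rest, as Dietterich and Bakiri expected.

**Lemma 4** *Let $k\le K-2$ and $\rho_{ij}=\frac1K\sum_az_a(i)z_a(j)$. For every code and every symmetric learner,*

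$$\big|\mathbb E\Delta_{ij}-\mathbb E_P\,p^2\big|\le C\Big(\rho_{ij}^2+\frac1K\Big)\,\mathbb E_P\,p(1-p).$$

*Moreover, $\mathbb E\Delta_{ij}$ depends on the code only through $K$ and $\rho_{ij}$.*

**Proof:** Fix $(x,y)$, and let $F(\mu)$ be the indicator that $h_\mu(x)\ne\mu(y)$. The random signs give $\mathbb E\chi_S(\mu_i)\chi_T(\mu_j)=0$ for $S\ne T$. Therefore

$$\mathbb E\,F(\mu_i)F(\mu_j)=p^2+\sum_{S\ne\emptyset}\hat F(S)^2\Lambda_{|S|}(\rho_{ij},K).$$

Since $F$ is even, only sets with $2\le|S|\le K-2$ contribute. Their weights $\hat F(S)^2$ sum to $p(1-p)$. Apply Lemma 3 with $t=2$ and average over $P$. □

### 4.2 Choosing a Hadamard matrix

Hadamard matrices of the same order thus share their expected error correlations as well as their distances. To tell them apart we look at four columns. For $J=(j_1,j_2,j_3,j_4)\in[K]^4$, put

$$\beta(J)=\frac1K\sum_a\prod_{i=1}^4z_a(j_i),\qquad\kappa=\frac1{K^3}\sum_J\beta(J)^4=\frac1{K^3}\sum_{a,b,c,d}\langle z_a\circ z_b\circ z_c,z_d\rangle^4 .$$

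The last equality follows by expanding the fourth powers. The distribution of $|\beta|$ is the *profile* used by Cooper, Milas and Wallis [3] to test Hadamard matrices for equivalence.

Orthogonality of the rows gives $\mathbb E_J\beta^2=1/K$ for uniform $J$, and hence $1/K\le\kappa\le1$. A Sylvester matrix has $\beta\in\{0,1\}$, so $\kappa=1$.

A Paley matrix has $\kappa=O(1/K)$. To see this, note that a quadruple with a repeated index has $\beta=0$ unless it consists of two equal pairs, and there are at most $3K^2$ of those. For four distinct columns, $K\beta$ is within 5 of the sum of the Legendre symbol over the values of a square-free polynomial of degree 3 or 4. Weil's theorem bounds such a sum by $3\sqrt q$ in absolute value [14, Theorem 5.41].

**Theorem 3** *Consider a Hadamard matrix of order $K$, and let $k\le K-3$.*

*(a) For every symmetric learner and every instance, $\mathbb E\sum_l(\hat s_l-s_l)^4\le C\kappa$. Consequently, for every $P$ and every $\theta>0$,*

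$$P[\gamma\le-\theta]-C\kappa/\theta^4\le\mathbb E\,\mathrm{err}\le P[\gamma<\theta]+C\kappa/\theta^4 .$$

*(b) Suppose $k\ge K/2$ and $K\ge C/\kappa^3$. Then there are a symmetric learner and a distribution for which every example has exhaustive margin at least $\kappa^{3/2}/800$, but $\mathbb E\,\mathrm{err}\ge\kappa/40$.*

**Proof:** (a) We use a fourth-moment calculation of the kind familiar from linearity testing [16]. Add dummy classes, which $f$ ignores, so that all $K$ rows are assigned at random. Let $g(\mu)=f(\mu)-\sum_ls_l\mu(l)$. Since $f$ is odd, $\hat g$ is supported on sets with $3\le|S|\le K-3$. Under the uniform measure on colorings, $\|g\|_2\le1$, and $\|g\|_6\le3$ by Khintchine's inequality.

Orthogonality of the rows gives $\hat s_l-s_l=\frac1K\sum_jg(\mu_j)\mu_j(l)$. Hence

$$\sum_{l=1}^K(\hat s_l-s_l)^4=K\,\mathbb E_J\Big[\beta(J)\prod_{i=1}^4g(\mu_{j_i})\Big].\tag{4}$$

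At most $3K^2$ quadruples with a repeated index have $\beta\ne0$. They contribute $O(1/K)$ to the expectation of (4). The other quadruples are handled by the following claim.

**Claim 3** *If $j_1,\dots,j_4$ are distinct, then $\big|\mathbb E\prod_ig(\mu_{j_i})\big|\le C(|\beta|+K^{-1/2})^3$, where $\beta=\beta(J)$.*

**Proof:** Write $\nu_i=\mu_{j_i}$. The values of $\nu_1\circ\nu_2$ and $\nu_1\circ\nu_3$ divide the classes into four blocks $T_1,\dots,T_4$. By orthogonality of the columns, each block has size $K/4$, and $\nu_1\circ\nu_2\circ\nu_3\circ\nu_4$ has mean $\beta$ on each block. Given $\nu_1,\nu_2,\nu_3$, the entries of this product are arranged uniformly and independently within the blocks. Thus

$$W:=\mathbb E[g(\nu_4)\mid\nu_1,\nu_2,\nu_3]=\sum_S\hat g(S)\,\chi_S(\nu_1)\,\chi_S(\nu_2\circ\nu_3)\prod_{c=1}^4\Lambda_{|S\cap T_c|}(\beta,K/4).$$

The blocks and $\nu_2\circ\nu_3$ depend only on $\pi$, whereas $\nu_1$ is uniform and independent of $\pi$. So the summands are orthogonal, and

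$$\mathbb EW^2=\sum_S\hat g(S)^2\,\mathbb E\prod_c\Lambda_{|S\cap T_c|}(\beta,K/4)^2 .$$

If $\sum_c\min(|S\cap T_c|,|T_c\setminus S|)\ge3$, Lemma 3 bounds the last product by $C(|\beta|+K^{-1/2})^6$. Otherwise $S$ differs in at most two elements from a union of blocks. This union is neither empty nor all of $[K]$, because $3\le|S|\le K-3$. Each of the 14 possible unions is a uniformly random set of its size. The exceptional event therefore has probability at most $14K^2/\binom K{K/4}=O(K^{-3})$.

It follows that $\mathbb EW^2\le C(|\beta|+K^{-1/2})^6$. By Hölder's inequality, the expectation in the claim is at most $\|g\|_6^3(\mathbb EW^2)^{1/2}$ in absolute value. □ (*Claim 3*)

Since $\mathbb E_J|\beta|\le K^{-1/2}$, the expectation of (4) is at most

$$C/K+CK\,\mathbb E_J\big[\beta^4+|\beta|K^{-3/2}\big]\le C(\kappa+1/K)\le C\kappa .$$

The bounds on the error follow as in Corollary 1.

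(b) Use the learner (3), choosing $t$ so that $\theta=2^{1-t}$ lies in $(\kappa^{3/2}/800,\ \kappa^{3/2}/400]$. The assumptions ensure that $k\ge t+4$ and $K\ge\max(18,\,6/\kappa,\,3+\theta^{-2})$.

Fix an instance, and let $M=\max_a\langle B,z_a\rangle^2$. The rows form an orthonormal basis, so $M\ge\sum_a\langle B,z_a\rangle^4$. Discarding triples with a repetition from the second formula for $\kappa$, we get $\mathbb EM\ge\kappa-3/K\ge\kappa/2$. As $M\le1$, we have $M\ge\kappa/4$ with probability at least $\kappa/4$.

The word $B$ is orthogonal to its three factors, so the maximum is attained at another row. Given the factors, that row is assigned to some class, with the sign that makes its correlation with $B$ positive, with probability $\frac{k-3}{2(K-3)}\ge\frac15$. Hence with probability at least $\kappa/20$, some class $l$ has $\langle B,X_l\rangle\ge\sqrt\kappa/2$.

Let $\phi$ be the fraction of columns in which the first case of (3) applies. Then

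$$\hat s_l-\hat s_y\ge\langle B,X_l\rangle-|\langle B,X_y\rangle|-4\phi .$$

We have $\mathbb E\phi=\theta$ and $\mathbb E|\langle B,X_y\rangle|\le(K-3)^{-1/2}\le\theta$. By Markov's inequality, $|\langle B,X_y\rangle|+4\phi\ge\sqrt\kappa/2$ with probability at most $10\theta/\sqrt\kappa\le\kappa/40$. So the instance is misclassified with probability at least $\kappa/40$. □ (*Theorem 3*)

The two parts together give a complete criterion.

**Corollary 2** *Consider a sequence of Hadamard matrices with $K\to\infty$ and $K/2\le k\le K-3$. The bound $\mathbb E\,\mathrm{err}\le P[\gamma<\theta]+o(1)$ holds for every fixed $\theta>0$, uniformly over symmetric learners and distributions, if and only if $\kappa\to0$. In particular it holds for Paley matrices, with excess error $O(1/(K\theta^4))$, and it fails for Sylvester matrices.*

Our guarantees are relative to the exhaustive code. That code may itself be poor, and an assignment tailored to the data may do better than a random one [8]. The learner (3) is artificial, and we have not tested how far the two families of Hadamard matrices differ on real data.

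## A Sampling Without Replacement

**Proof of Lemma 3:** Taking complements shows that $|\Lambda_d|=|\Lambda_{m-d}|$, so assume $d\le m/2$. Pair positive entries with negative ones, leaving $|\rho|m$ entries unpaired. The samples that contain exactly one member of some pair cancel, by exchanging the two members of the first such pair. Hence $|\Lambda_d|$ is at most the probability that the sample splits no pair.

To bound this probability, fix the sample and choose the pairing at random. Expose the partners of the sampled positions one at a time. As long as no pair has been split, all $m-d\ge m/2$ unsampled positions remain unexposed. The next position is therefore unpaired with probability at most $2|\rho|$, and paired inside the sample with probability at most $d/m$. These outcomes account for one and two sampled positions respectively.

Put $\alpha=2|\rho|+\sqrt{d/m}$. Then $2|\rho|\le\alpha$ and $2|\rho|\alpha+d/m\le\alpha^2$. Induction on the number of unexposed sampled positions gives $|\Lambda_d|\le\alpha^d$.

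The lemma is trivial if $|\rho|\ge0.1$. Otherwise $\alpha\le0.91$, and also $\alpha\le2\sqrt d\,(|\rho|+m^{-1/2})$. Therefore

$$|\Lambda_d|\le0.91^{\,d-t}\,(2\sqrt d)^t\,(|\rho|+m^{-1/2})^t\le C(|\rho|+m^{-1/2})^t .\qquad\square$$
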